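\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\MMLP}{\textsc{MMLP}}
\newcommand{\Amod}{\mathcal A}
\newcommand{\eps}{\epsilon}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\Suc}{\mathsf{Suc}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Wrap}{\mathsf{Wrap}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Reset}{\mathsf{Reset}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\Mul}{\mathsf{Mul}}
\newcommand{\rot}{\operatorname{rot}}

\title{Tight Bounds on Modal Propagation Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
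This paper determines, up to a constant factor in the exponent, the worst-case size of a smallest propagation certificate in Tokuo's multimodal logic programming system \MMLP{}. A certificate is a walk in a nested sequent together with a grammar derivation of its label. For $m$ modal indices, $g$ modal schemes, and $n\ge2$ positions, where $m$ exceeds an absolute constant and $m\le g\le3m^3$, the size is
\[
2^{\Theta\left(mn^2\min\{1,\ \log(2g/m)/\log n\}\right)}.
\]
The lower bound holds on chains with two bracket labels. On the same chains the Horn closure needs $\Omega(mn^2)$ stages. One fixed module has sequents of size $O(n)$ that are provable with at most $n$ inferences, although every proof contains a walk of length $2^{\Omega(n^2/\log n)}$. These results extend Pierre's theorem on the rational index from a fixed grammar to a growing one, and they attain his lower bound on chains. They also show that, for large $p$, the shortest word accepted by a pushdown automaton with $n\ge2$ states and $p$ stack symbols, writing at most two symbols per move, has worst-case length $2^{\Theta(pn^2\log p/\log(pn))}$.
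\end{abstract}

\section{Introduction}

\subsection{Motivation}

The proof kernel of \MMLP{}~\cite{tokuo} is a nested sequent calculus parameterized by a finite module of indexed $\mathrm D$, $\mathrm T$, $\mathrm I$, $\mathrm B$, $4$, and $5$ schemes. Its diamond rule sends a formula from one position of the nested tree to another. The rule carries a certificate, which consists of a walk between the positions and a derivation of the label of that walk. Both are written out in the proof object~\cite[Definition~3.3]{tokuo}.

Tokuo proves that a certificate exists exactly when the corresponding fact lies in a Horn closure of the tree, and that a certificate can then be computed~\cite[Theorems~3.8 and~3.10]{tokuo}. With $m$ indices and $n$ positions the closure has at most $mn^2$ facts, so existence is decidable in polynomial time. No bound on the certificate itself is given. Unfolding the closure yields one of size $2^{O(mn^2)}$.

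There are reasons to hope for much less. A nested tree has only $n-1$ edges, and a walk on it can only move between neighbors. The grammar is closed under converse. For a fixed module and two bracket labels, the whole tree is described by $O(n)$ bits. We show that none of these features helps, and we determine how far the bound $2^{O(mn^2)}$ can be improved.

\subsection{Main results}

Logarithms have base two. Put
\[
\Lambda(m,g,n)=mn^2\min\Bigl\{1,\ \frac{\log(2g/m)}{\log n}\Bigr\}.
\]
We assume that $n\ge2$, that $m$ exceeds an absolute constant, and that $m\le g\le3m^3$. The last inequality excludes no module, because there are only $2m+2m^2+2m^3$ schemes over $m$ indices.

The first result is an upper bound. With at most $m$ indices, $g$ schemes, and $n$ positions, every certifiable propagation step has a certificate of size $2^{O(\Lambda)}$ (Theorem~\ref{thm:upper}). The proof applies to pushdown systems in general and makes no use of the tree shape.

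The second result is a matching lower bound. For all such parameters, some module and some chain with two bracket labels force a walk of length $2^{\Omega(\Lambda)}$ (Theorem~\ref{thm:lower}). The optimal exponent is therefore $\Theta(mn^2/\log n)$ when there are $O(1)$ schemes per index. It is $\Theta(mn^2\log m/\log(mn))$ when the number of schemes is unrestricted. The exponent $mn^2$ obtained by unfolding has the right order exactly when $2g/m\ge n^{\Omega(1)}$.

The remaining results are consequences. For one fixed module, the program $\{\Box_sp\}$ and a suitable query with fewer than $n$ boxes have a proof with at most $n$ inferences, but every proof contains a walk of length $2^{\Omega(n^2/\log n)}$ (Corollary~\ref{cor:proofs}). If certificates may share subderivations, their worst-case number of entries is $\Theta(mn^2)$ (Corollary~\ref{cor:shared}). We also obtain tight bounds on shortest words of pushdown automata and on shortest computations of two-way pushdown automata (Corollaries~\ref{cor:pda} and~\ref{cor:twoway}).

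\subsection{Proof-theoretic and language-theoretic context}

Propagation along walks described by a grammar with converse was developed for nested sequents by Tiu, Ianovski, and Gor\'e~\cite{tiu}. It is an instance of context-free reachability. For a fixed language, the worst-case length of a shortest witness in an automaton with $n$ states is the rational index of Boasson, Courcelle, and Nivat~\cite{bcn}.

The closest earlier result is due to Pierre~\cite{pierre}. He proved that every generator of the cone of context-free languages has rational index $2^{\Theta(n^2/\log n)}$. For a fixed module, our upper bound on walk length follows from his theorem. His lower bound ranges over arbitrary automata, and writing the transition table of such an automaton along a chain does not preserve the number of states up to a constant factor. Our contributions are the lower bound on chains and the tight dependence on both grammar parameters. We have not compared our proofs with his, and we claim no novelty of method for a fixed grammar and an arbitrary automaton.

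For a growing grammar, Hellings~\cite{hellings} gives the upper bound $2^{O(mn^2)}$ on shortest paths and leaves tight bounds for future work. Ganty and Guti\'errez~\cite{ganty} construct unary pushdown automata with $n$ states and $p>2n+4$ stack symbols whose only accepted word has length at least $2^{n^2(p-2n-4)}$. Like theirs, our construction runs through pairs of states and doubles the length at each pair. They store a state in a single stack symbol, which is impossible when $p$ is much smaller than $n$.

Representations of witnesses with shared subderivations appear in~\cite{hellings} and in the work of Chistikov, Majumdar, and Schepper~\cite{cms}. Quadratic lower bounds on stack height in general automata are known already for one counter~\cite{onecounter}. We also use the classical recognition of linear equations by automata that store carries~\cite{buchi}.

\subsection{Paper structure}

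Section~\ref{sec:framework} recalls certificates and Horn derivations. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:consequences} derives the consequences for proofs and automata.

\section{Certificate framework}\label{sec:framework}

This section recalls the notions that we need from~\cite{tokuo} and attaches a cost to them. We write $[N]=\{0,\ldots,N-1\}$. Relations are composed from left to right, and juxtaposition denotes composition.

\subsection{Modules and certificates}

A \emph{module} $\Amod$ over a finite index set $I$ is a set of schemes from the following table, possibly together with seriality schemes $\mathrm D_i$. Seriality has neither a clause nor a production.
\[
\begin{array}{llll}
\text{Scheme}&\text{Axiom}&\text{Horn clause}&\text{Production}\\[2pt]
\mathrm T_i&\Box_iA\to A&R_i(u,u)&i\to\eps\\
\mathrm I(i,j)&\Box_iA\to\Box_jA&R_j(u,v)\to R_i(u,v)&i\to j\\
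\mathrm B(i,j)&A\to\Box_i\Diamond_jA&R_i(u,v)\to R_j(v,u)&\bar j\to i\\
4(i,j,k)&\Box_iA\to\Box_j\Box_kA&R_j(u,v)\land R_k(v,w)\to R_i(u,w)&i\to jk\\
5(i,j,k)&\Diamond_iA\to\Box_j\Diamond_kA&R_j(u,v)\land R_i(u,w)\to R_k(v,w)&k\to\bar ji
\end{array}
\]
The \emph{signed symbols} are $i$ and $\bar i$ for $i\in I$. The bar is an involution, and it extends to words by $\overline{l_1\cdots l_h}=\bar l_h\cdots\bar l_1$. The grammar of $\Amod$ contains the production $l\to\zeta$ of each selected scheme and its converse $\bar l\to\bar\zeta$.

A \emph{nested tree} is a finite rooted tree with edges labeled in $I$. Its vertices are \emph{positions}. An edge $u\xrightarrow{i}v$ gives a signed step from $u$ to $v$ labeled $i$ and a signed step from $v$ to $u$ labeled $\bar i$. The \emph{chain} of a word $w\in I^*$ is the tree with a single branch that spells $w$.

\begin{definition}[Certificate size]
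A \emph{certificate} for $u\leadsto_iv$ is a walk of signed steps from $u$ to $v$ together with a derivation of its label from $i$ in the grammar of $\Amod$. Its \emph{size} is the length of the walk plus the number of rewrites in the derivation. The judgment $u\leadsto_iv$ \emph{holds} when it has a certificate.
\end{definition}

\subsection{Horn derivations}

A \emph{Horn derivation} is a finite tree of facts $R_i(u,v)$. Each node is either an \emph{edge leaf}, justified by a tree edge $u\xrightarrow{i}v$, or the conclusion of a clause of $\Amod$ whose premises are its children. Its \emph{height} is the largest number of clause applications on a branch. We use two results of Tokuo. The judgment $u\leadsto_iv$ holds exactly when $R_i(u,v)$ has a Horn derivation~\cite[Theorem~3.8]{tokuo}. A fact is present at stage $h$ of the Horn closure exactly when it has a derivation of height at most $h$~\cite[Lemma~3.5]{tokuo}.

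\begin{lemma}[Edge count]\label{lem:edges}
If $u\leadsto_iv$ has a certificate whose walk has length $L$, then $R_i(u,v)$ has a Horn derivation with at most $L$ edge leaves.
\end{lemma}

\begin{proof}
Let $c_j(x,y)$ be the least number of edge leaves in a derivation of $R_j(x,y)$, or $\infty$ if there is none. Put $c_{\bar j}(x,y)=c_j(y,x)$. Extend $c$ to words by $c_{\xi\zeta}(x,y)=\min_z(c_\xi(x,z)+c_\zeta(z,y))$, where $c_\eps$ is zero on the diagonal and $\infty$ elsewhere.

For every production $l\to\zeta$ in the table, the clause in the same row gives $c_l\le c_\zeta$ pointwise. Transposition gives the same inequality for the converse production. Hence $c_i\le c_\xi$ whenever $\xi$ is derivable from $i$. If $\xi$ labels a walk of length $L$ from $u$ to $v$, then $c_\xi(u,v)\le L$.
\end{proof}

\section{Upper bound}\label{sec:upper}

A smallest certificate is the unfolding of an acyclic graph of facts, and it can be large only when many paths in that graph merge. We show that only few facts can be reached from a common ancestor by two short paths. A counting argument then bounds the unfolding.

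\subsection{Least runs}

\begin{definition}[Pushdown system]
A \emph{pushdown system} has a finite set of states, a finite stack alphabet $\Gamma$, and a set of \emph{moves} $(x,X)\to(y,\alpha)$, where $x,y$ are states, $X\in\Gamma$, and $\alpha\in\Gamma^*$ has length at most two. This move transforms a configuration $(x,X\gamma)$ into $(y,\alpha\gamma)$. A \emph{run} is a sequence of consecutively applied moves. The \emph{degree} $\deg X$ is the number of distinct words $\alpha$ that occur in moves for $X$.
\end{definition}

Fix a pushdown system with $n$ states and a linear order on its moves. Compare runs first by length and then lexicographically. A run is \emph{least} when it precedes all other runs with the same initial and final configurations. Every factor of a least run is least, since replacing a factor by a smaller one makes the whole run smaller.

A \emph{triple} is an $F=(x,X,y)$ for which there is a run from $(x,X)$ to $(y,\eps)$. Write $\sigma(F)$ for the least such run, and let its first move $\mu$ be $(x,X)\to(x',\alpha)$. According to the length of $\alpha$, we have
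\[
\sigma(F)=\mu,\qquad \sigma(F)=\mu\,\sigma(F_1),\qquad\text{or}\qquad\sigma(F)=\mu\,\sigma(F_1)\,\sigma(F_2),
\]
where the stack symbol of the triple $F_h$ is the $h$th letter of $\alpha$. Indeed, the rest of the run removes the letters of $\alpha$ in turn, and each part can be replaced by any other run for the same triple.

Let $D$ be the directed multigraph on the triples with an edge from $F$ to $F_h$ labeled $(\alpha,h)$. It has outdegree at most two, and it is acyclic because $|\sigma(F_h)|<|\sigma(F)|$. By induction, $|\sigma(F)|$ is the number of paths in $D$ that start at $F$, including the empty path. In particular,
\begin{equation}\label{eq:trivial}
|\sigma(F)|\le2^{|\Gamma|n^2}.
\end{equation}

\subsection{Forks}

The \emph{trace} of a path in $D$ is the stack symbol of its first vertex followed by its edge labels. A trace mentions no state, but it determines the stack symbol of every vertex on the path.

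A path from $F$ to $G=(x,Y,y)$ selects an occurrence of $\sigma(G)$ inside $\sigma(F)$. That occurrence starts in a configuration $(x,Y\gamma)$, where $\gamma$ depends only on the trace. Explicitly, $\gamma$ is initially empty, an edge labeled $(Z_1Z_2,1)$ prefixes $Z_2$ to it, and all other edges leave it unchanged.

A \emph{fork} is a pair of paths with a common first vertex $F$ and a common last vertex, the first beginning with the edge to $F_1$ and the second with the edge to $F_2$. The common last vertex is the \emph{end} of the fork.

\begin{lemma}[Fork rigidity]\label{lem:fork}
The end $(x,Y,y)$ of a fork is determined by $x$ and the traces of the two paths.
\end{lemma}

\begin{proof}
The traces determine $Y$. The paths select two occurrences of $\sigma(x,Y,y)$ in $\sigma(F)$, one inside $\sigma(F_1)$ and one inside $\sigma(F_2)$. They start in configurations $(x,Y\gamma_1)$ and $(x,Y\gamma_2)$, which depend only on $x$ and the traces.

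The factor of $\sigma(F)$ from the start of the first occurrence to the start of the second is the least run between these configurations. Hence it also depends only on $x$ and the traces. It has $\sigma(x,Y,y)$ as a prefix, so $y$ is its state at the first moment when the stack has height $|\gamma_1|$.
\end{proof}

\subsection{Path counting}

Given a set $E$ of vertices, call a path \emph{clean} when none of its vertices after the first belongs to $E$.

\begin{lemma}[Graphs with few short merges]\label{lem:count}
Consider an acyclic directed multigraph with at most $N$ vertices and outdegree at most two, a set $E$ of its vertices, and an integer $r\ge1$. Suppose that distinct clean paths of length at most $2r$ with the same first vertex always have different last vertices. Then the number of paths from any given vertex is at most
\[
4^{\,2N/r+|E|+1}\sum_{i\le|E|+1}\binom Ni .
\]
\end{lemma}

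\begin{proof}
Number the vertices within $\{1,\ldots,N\}$ so that numbers increase along edges. For a vertex $u$, list the paths of length $r$ from $u$ that extend to a clean path of length $2r$. Order them by the least possible last vertex of such an extension, and break ties arbitrarily. The place of a path in this list, counted from one, is its \emph{rank}.

Suppose a path of rank $j$ has a clean extension of length $2r$ that ends at $u'$. Each of the first $j$ listed paths then has such an extension ending at a vertex at most $u'$. Take the last $r$ vertices of each of these extensions. By the hypothesis, these $jr$ vertices are distinct. They lie in the interval $(u,u']$, so
\begin{equation}\label{eq:rank}
jr\le u'-u.
\end{equation}

We now encode a path $P$ from the given vertex. Deleting the edges that enter $E$ splits $P$ into at most $|E|+1$ clean pieces. Process the pieces in order. While at least $2r$ edges of the current piece remain, write $0^{j-1}1$, where $j$ is the rank of its next $r$ edges, and advance by $r$ edges. When fewer than $2r$ edges remain and another piece follows, write $\mathsf L$ or $\mathsf R$ to identify the deleted edge among those leaving the last vertex of the piece. Separately, record the set of last vertices of the pieces.

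These data determine $P$. The recorded vertices occur on $P$ in increasing order. The unrecorded remainder of a piece is a clean path of length less than $2r$ with known endpoints, so it is unique.

Each rank is bounded by~\eqref{eq:rank}, applied to the window of $2r$ edges of $P$ that starts at the same vertex. Every edge of $P$ lies in at most two windows, so the ranks sum to at most $2N/r$. The written word thus has length at most $2N/r+|E|$ over four letters. The recorded set has at most $|E|+1$ elements, and the bound follows.
\end{proof}

\subsection{Run length}

Put $w(X)=2+\lceil\log(1+\deg X)\rceil$ and $W=\sum_{X\in\Gamma}w(X)$.

\begin{theorem}[Shortest runs]\label{thm:runs}
In a pushdown system with $n\ge2$ states, every triple $F$ satisfies
\[
\log|\sigma(F)|\le\min\bigl\{|\Gamma|n^2,\ CWn^2/\log n\bigr\},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
The first bound is~\eqref{eq:trivial}. It implies the second for $n<256$, so assume $n\ge256$ and put $r=\lfloor(\log n)/8\rfloor\ge1$.

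Give an edge of $D$ the weight $w(X)$, where $X$ is the stack symbol of its source. The weight of a path is the sum of its edge weights and depends only on its trace. From a symbol $X$, a trace can be continued by at most $2\deg X$ labels, and $2\deg X\cdot2^{-w(X)}\le1/2$. The sum of $2^{-\text{weight}}$ over the traces with $j$ edges and a given first symbol is therefore at most $2^{-j}$. Summing over $j\ge1$ shows that at most $2^{2r}$ nonempty traces with that first symbol have weight at most $2r$.

Let $E$ be the set of ends of forks whose two paths each have weight at most $2r$. Lemma~\ref{lem:fork} gives
\[
|E|\le n\,|\Gamma|\,2^{4r}\le|\Gamma|\,n^{3/2}.
\]

Subdivide each edge of $D$ into a path whose length is its weight. The resulting graph $D'$ has at most $N=2Wn^2$ vertices. We check the hypothesis of Lemma~\ref{lem:count} for $D'$. Take two distinct paths of length at most $2r$ with the same endpoints. By acyclicity, neither is a prefix of the other. They first separate at a vertex of outdegree two, which is a triple. They enter their next common vertex through different edges, so it is also a triple. The two segments between these triples come from a fork of $D$ whose paths have weight at most $2r$. Its end belongs to $E$, so the paths are not clean.

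Put $\delta=n^{-1/2}$. Then $|E|+1\le\delta N$. Lemma~\ref{lem:count} and the inequality $\sum_{i\le\delta N}\binom Ni\le(e/\delta)^{\delta N}$ give
\[
\log|\sigma(F)|\le 4N/r+\delta N\bigl(2+\log(e/\delta)\bigr)=O(N/\log n).\qedhere
\]
\end{proof}

A module and a nested tree determine a \emph{certificate system}. Its states are the positions, and its stack symbols are the signed symbols. It has a move $(x,l)\to(x,\zeta)$ for every position $x$ and production $l\to\zeta$. It also has a move $(x,l)\to(y,\eps)$ for every signed step from $x$ to $y$ labeled $l$.

A run from $(u,i)$ to $(v,\eps)$ spells out a certificate for $u\leadsto_iv$ whose size is the length of the run. Conversely, traversing the parse tree of a certificate in preorder gives such a run.

\begin{theorem}[Certificate upper bound]\label{thm:upper}
Let $g\ge m\ge1$ and $n\ge2$. For a module with at most $m$ indices and $g$ schemes, and a nested tree with at most $n$ positions, every judgment $u\leadsto_iv$ that holds has a certificate of size $2^{O(\Lambda(m,g,n))}$. The implied constant is absolute.
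\end{theorem}

\begin{proof}
Pad the certificate system to $n$ states and $2m$ stack symbols. There are at most $2g$ productions, so $\sum_X(1+\deg X)\le2g+4m$. Concavity of the logarithm gives
\[
W\le2m\bigl(3+\log(2+g/m)\bigr)=O(m\log(2g/m)).
\]
Apply Theorem~\ref{thm:runs}.
\end{proof}

\section{Lower bound}\label{sec:lower}

A fact will store two numbers, partly in its endpoints and partly in its index. We arrange the pairs of numbers in a sequence and force a derivation for each pair to contain two derivations for the preceding pair. The arithmetic between consecutive pairs takes $\ell$ rounds, which have to be counted. Each endpoint stores a part of the counter with about $\sqrt\ell$ values. Counting therefore costs only a factor of order $\ell$ in the number of pairs.

\subsection{Marked chains}

Let $\beta\ge2$ and $H\ge1$ be powers of two. Write
\[
M=\beta H=\beta^\ell t,
\]
where $\ell\ge1$ and $t$ is a power of two with $1\le t<\beta$. Thus $t$ divides $\beta$. Put $k=\lceil\sqrt{\ell+1}\,\rceil$, and write $\ell=\ell_1+k\ell_2$ with $\ell_1,\ell_2\in[k]$.

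A \emph{cell} is a pair $(j,x)\in[k]\times[H]$, with \emph{block} $j$ and \emph{offset} $x$. Order the cells lexicographically. Give each cell a code in $\{1,\ldots,64\}$ that records the truth values of the six conditions
\begin{equation}\label{eq:tests}
x=0,\qquad x=H-1,\qquad j=0,\qquad j=k-1,\qquad j=\ell_1,\qquad j=\ell_2.
\end{equation}

\begin{definition}[Marked chain]
Let $c_1,\ldots,c_{kH}$ be the codes of the cells in order. The \emph{marked chain} is the chain of the word $ba^{c_1}ba^{c_2}\cdots ba^{c_{kH}}b$. The $h$th cell is identified with the source of the $h$th edge labeled $b$.
\end{definition}

The marked chain has at most $67kH$ positions, and its root is the cell $(0,0)$.

\subsection{Arithmetic on cells}

A module \emph{defines} a relation on the marked chain when that relation consists of the derivable facts of one index. No clause below has $a$ or $b$ in its conclusion, so $R_a$ and $R_b$ are the edge relations.

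A fresh index and at most two schemes define the union, composition, converse, or reflexive transitive closure of relations already defined. These operations use $\mathrm I$, $4$, $\mathrm B$, and the combination of $\mathrm T$ and $4$, respectively. Fresh indices likewise define the least solution of a system of equations built from union and composition. Such definitions leave the earlier relations unchanged.

\begin{lemma}[Cell relations]\label{lem:cells}
A module with $O(\beta^2)$ indices and $O(\beta^3)$ schemes, depending only on $\beta$ and $t$, defines the following relations between cells, together with their converses.
\begin{enumerate}
\item For every Boolean combination $\varphi$ of the conditions~\eqref{eq:tests}, the identity $\Id_\varphi$ on the cells that satisfy $\varphi$.
\item The successor relation $\Suc$ of the lexicographic order.
\item The partial map $\Next\colon(j,x)\mapsto(j+1,x)$ and the map $\Reset\colon(j,x)\mapsto(0,x)$.
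\item For $\rho\in\{\beta,t\}$ and $c,e\in[\rho]$, the relation
$\Mul_{\rho,c,e}=\{((j,x),(j,x')):\rho x+c=eH+x'\}$.
\end{enumerate}
Every Horn derivation of a fact of $\Id_\top$ has an edge leaf.
\end{lemma}

\begin{proof}
For $1\le c\le64$, put $S_c=R_bR_a^cR_bR_b^{-1}$. This is an injective partial map whose domain is the set of cells with code $c$. It sends such a cell to the source of the next $b$ edge. Define $\Id_\varphi$ as the union of $S_cS_c^{-1}$ over the codes that satisfy $\varphi$. The last assertion of the lemma is immediate from this definition. Next put
\[
\Suc=\Bigl(\bigcup_cS_c\Bigr)\Id_\top,\qquad
\Up=\Id_{x\ne H-1}\,\Suc,\qquad
\Wrap=\Id_{x=H-1}\,(\Up^{-1})^*\,\Id_{x=0}.
\]
Thus $\Up$ increases the offset by one, and $\Wrap$ sends $(j,H-1)$ to $(j,0)$. Define
\[
\Next=\Id_{x=0}\,\Up^*\,\Id_{x=H-1}\,\Suc\ \cup\ \Up^{-1}\,\Next\,\Up,
\qquad
\Reset=(\Next^{-1})^*\,\Id_{j=0}.
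\]
Induction on the offset of the source shows that the first equation has the stated map as its only solution.

For $0\le c,e\le\beta$, let $\Add_{c,e}=\{((j,x),(j,x')):x+c=eH+x'\}$. These relations are defined by $\Add_{0,0}=\Id_\top$, by $\Add_{0,e}=\varnothing$ for $e>0$, and by
\[
\Add_{c+1,e}=\Add_{c,e}\,\Up\ \cup\ \Add_{c,e-1}\,\Wrap,
\]
where the second term is omitted for $e=0$. Finally, use the equations
\[
\Mul_{\rho,c,e}=\Id_{x=0}\,\Add_{c,e}\ \cup\bigcup_{e_1+e_2=e}\bigl(\Up^{-1}\,\Mul_{\rho,c,e_1}\bigr)\Add_{\rho,e_2}.
\]
Their correctness again follows by induction on the source offset $x$. For $x>0$, the number $e_1$ is the quotient of $\rho(x-1)+c$ by $H$, and the last factor adds the remaining $\rho$.

There are $O(\beta^2)$ relations of the forms $\Add$, $\Mul$, $\Mul^{-1}$, and $\Up^{-1}\Mul$, and each needs $O(\beta)$ schemes. All other definitions need $O(1)$ indices and schemes in total.
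\end{proof}

\subsection{Point programs}

A \emph{point} is a pair $(j,z)\in[k]\times[M]$, with \emph{block} $j$ and \emph{value} $z$. It is represented by the cell $(j,\lfloor z/\beta\rfloor)$ and the \emph{digit} $z\bmod\beta$. The \emph{basic maps} are the following partial maps on points:
\begin{enumerate}
\item the \emph{tests}, which are the identities restricted to $j=0$, $j=k-1$, $j=\ell_1$, or $j=\ell_2$;
\item the \emph{increment} $(j,z)\mapsto(j+1,z)$ for $j<k-1$, and the \emph{reset} $(j,z)\mapsto(0,z)$;
\item for $\rho\in\{\beta,t\}$, the \emph{rotation} $\rot_\rho(j,z)=\bigl(j,\ \lfloor z/\rho\rfloor+(z\bmod\rho)M/\rho\bigr)$.
\end{enumerate}

\begin{definition}[Point program]
A \emph{point program} is a finite set of rules for binary predicates on points. Each rule has one of the following forms.
\begin{enumerate}
\item A \emph{seed rule} gives $X(p,q)$ whenever $p$ and $q$ have the same cell.
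\item A \emph{join rule} is $X(p,q)\Leftarrow Y(p,o),Z(o,q)$, where $o$ ranges over all points.
\item A \emph{map rule} is $X(p,q)\Leftarrow Y(f(p),q)$ or $X(p,q)\Leftarrow Y(p,f(q))$ for a basic map $f$.
\item A \emph{digit rule} is specified by a set $\Delta\subseteq[\beta]^4$. It gives $X(p,q)\Leftarrow Y(p',q')$ whenever $p'$ has the cell of $p$, $q'$ has the cell of $q$, and the digits of $p,q,p',q'$ form a tuple in $\Delta$.
\end{enumerate}
A \emph{program derivation} is a finite tree of rule instances whose leaves are instances of seed rules.
\end{definition}

\begin{lemma}[Compilation]\label{lem:compile}
A point program can be represented by adding $\beta^2$ indices per predicate and at most $\beta^4$ schemes per rule to the module of Lemma~\ref{lem:cells}. A program fact is derivable exactly when the fact representing it has a Horn derivation. A Horn derivation of that fact with $L$ edge leaves and height $h$ gives a program derivation with at most $L$ leaves and height at most $h$.
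\end{lemma}

\begin{proof}
For every predicate $X$, introduce indices $X_{d_1,d_2}$ with $d_1,d_2\in[\beta]$. Represent $X(p,q)$ by the fact between the cells of $p$ and $q$ whose index carries their digits. We use the names of defined relations for their indices.

A seed rule becomes the schemes $\mathrm I(X_{d_1,d_2},\Id_\top)$. A join rule becomes the schemes $4(X_{d_1,d_2},Y_{d_1,d},Z_{d,d_2})$. A digit rule becomes the schemes $\mathrm I(X_{d_1,d_2},Y_{d_3,d_4})$ with $(d_1,d_2,d_3,d_4)\in\Delta$.

For a basic map $f$, let $f_{d,d'}$ relate the cell of $p$ to the cell of $f(p)$ whenever $p$ has digit $d$ and $f(p)$ has digit $d'$. For tests, increments, and resets, this relation is empty when $d\ne d'$, and otherwise it is $\Id_\varphi$, $\Next$, or $\Reset$. For $f=\rot_\rho$, put $e=d\bmod\rho$. Since $\rho$ divides $\beta$, the rotation sends $\beta x+d$ to $\beta x'+d'$ exactly when
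\[
\rho(\beta x'+d')+e=\beta x+d+e\beta H.
\]
There is no solution unless $\rho d'+e=\beta c+d$ for an integer $c$. In that case $c\in[\rho]$, and the equation becomes $\rho x'+c=eH+x$. Hence $f_{d,d'}$ is empty or equal to $\Mul_{\rho,c,e}^{-1}$. The two kinds of map rule become
\[
4(X_{d,d_2},\,f_{d,d'},\,Y_{d',d_2})\qquad\text{and}\qquad4(X_{d_1,d},\,Y_{d_1,d'},\,f_{d,d'}^{-1}),
\]
for all nonempty $f_{d,d'}$.

Every rule instance is now simulated by one clause instance together with a derivable fact of a cell relation, when one is needed. Conversely, induction on a Horn derivation shows that facts of the new indices relate only cells and are justified by instances of the program rules. Deleting the subderivations for cell relations gives a program derivation of no greater height. Each of its leaves comes from a separate derivation of a fact of $\Id_\top$, and each such derivation has an edge leaf.
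\end{proof}

\subsection{Linear rules}

For values $z_1,z_2\in[M]$, abbreviate $X((0,z_1),(0,z_2))$ by $X(z_1,z_2)$. A \emph{linear rule} has the form $X(z_1,z_2)\Leftarrow Y(z_3,z_4)$, where $z_1,\ldots,z_4\in[M]$ are subject to a system $\Phi$ of at most four equations
\begin{equation}\label{eq:linear}
c_0+c_1z_1+c_2z_2+c_3z_3+c_4z_4=c_5M,\qquad c_0,\ldots,c_5\in\{-1,0,1\}.
\end{equation}

\begin{lemma}[Implementation of linear rules]\label{lem:linear}
Every linear rule is implemented by $O(1)$ fresh predicates and $O(1)$ map and digit rules, which depend only on the coefficients of $\Phi$ and on $\beta$ and $t$. These rules lead from $Y(p',q')$ through the fresh predicates to $X(p,q)$ exactly when the four points lie in block zero and the values of $p,q,p',q'$ satisfy $\Phi$. Every such passage uses at least $\ell$ rule instances.
\end{lemma}

\begin{proof}
Read a map or digit rule from conclusion to premise as an instruction that changes a pair of points. A nondeterministic flowchart of such instructions is then a program, with one predicate per node and one rule per arrow. We describe a flowchart from $X$ to $Y$. Write $j_1,j_2$ for the current blocks of the two points.

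A \emph{carry vector} assigns an integer in $\{-4,\ldots,4\}$ to each equation of $\Phi$. For $\rho\in\{\beta,t\}$ and carry vectors $\kappa,\kappa'$, a \emph{round of radix $\rho$ from $\kappa$ to $\kappa'$} acts as follows. Let $d_1,d_2$ be the residues modulo $\rho$ of the current values. Replace them by any $d_3,d_4\in[\rho]$ such that, for every equation and its two carries,
\begin{equation}\label{eq:carry}
\rho\kappa'=\kappa+c_1d_1+c_2d_2+c_3d_3+c_4d_4.
\end{equation}
Then apply $\rot_\rho$ to both points. Since $\rho$ divides $\beta$, a round consists of one digit rule and two map rules.

The flowchart has a node $C_\kappa$ for every carry vector and the following connections, each with its own intermediate nodes.
\begin{enumerate}
\item \emph{Entry.} From $X$, test $j_1=j_2=0$ and go to $C_\kappa$, where $\kappa$ is the vector of the constants $c_0$.
\item \emph{Loop.} From $C_\kappa$, perform a round of radix $\beta$ from $\kappa$ to any $\kappa'$. Then either increment $j_1$, or else test $j_1=k-1$, reset $j_1$, and increment $j_2$. Go to $C_{\kappa'}$.
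\item \emph{Exit.} From $C_\kappa$, test $j_1=\ell_1$ and $j_2=\ell_2$. Perform a round of radix $t$ from $\kappa$ to the vector of the constants $c_5$. Reset both blocks and go to $Y$.
\end{enumerate}

Each loop increases $j_1+kj_2$ by exactly one. Every passage from $X$ to $Y$ therefore makes exactly $\ell$ loops, and the counter permits this many because $\ell<k^2$. The radices of the successive rounds are $\rho_0=\cdots=\rho_{\ell-1}=\beta$ and $\rho_\ell=t$. Put $P_i=\rho_0\cdots\rho_{i-1}$, so that $P_0=1$ and $P_{\ell+1}=M$.

Suppose a point starts with value $z$ and receives the new residue $e_h$ in round $h$. By induction, its value after $i$ rounds is
\[
\lfloor z/P_i\rfloor+\frac M{P_i}\sum_{h<i}e_hP_h.
\]
For the induction step, note that $\rho_i$ divides $M/P_i$, so round $i$ reads the residue $\lfloor z/P_i\rfloor\bmod\rho_i$. Replacing it by $e_i$ and rotating gives the displayed expression for $i+1$, because $M/\rho_i=(M/P_{i+1})P_i$. Thus the rounds read the mixed radix digits of the initial values $z_1,z_2$ and choose those of the final values $z_3,z_4$.

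Fix one equation. Starting from $\kappa_0=c_0$, recurrence~\eqref{eq:carry} has the unique solution
\[
P_i\kappa_i=c_0+\sum_{h=1}^4c_h\,(z_h\bmod P_i).
\]
The exit condition $\kappa_{\ell+1}=c_5$ is therefore equation~\eqref{eq:linear}. Conversely, if~\eqref{eq:linear} holds, then every $\kappa_i$ is an integer because $P_i$ divides $M$. Moreover, $|\kappa_i|\le(1+4(P_i-1))/P_i\le4$. Hence every solution of $\Phi$ gives a passage through the flowchart.
\end{proof}

\subsection{Forced doubling}

Let $\tau\ge1$. The \emph{doubling program} has a seed rule for $Q_0$ and the following rules for $1\le i\le\tau$, in which all displayed arguments range over $[M]$:
\begin{align}
Q_i(0,0)&\Leftarrow Q_{i-1}(M-1,M-1),\label{r:start}\\
Q_i(u,v)&\Leftarrow D_i(u,v-1),\label{r:step}\\
Q_i(u,0)&\Leftarrow D_i(u-1,u-1),\label{r:row}\\
D_i(u,v)&\Leftarrow Y_i(u,r),\ Z_i(r,v),\label{r:join}\\
Y_i(u,r)&\Leftarrow Q_i(u,u-r),\label{r:left}\\
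Z_i(r,v)&\Leftarrow Q_i(r+v,v).\label{r:right}
\end{align}
Rule~\eqref{r:join} is a join rule. The other five are linear rules, implemented by Lemma~\ref{lem:linear}. All derivable facts of $Y_i$ and $Z_i$ have both points in block zero, so the join rule is used only as displayed.

The join rule cannot prescribe its middle value $r$. The intended value is $u-v$, which leads to two copies of $Q_i(u,v)$. The next proof shows that any other value leads to a premise that is already as costly as both copies together.

Put $f(u,v)=u(u+1)/2+v$ and $K=f(M-1,M-1)$. Since $M\ge2$, we have $K\ge M^2/2$. The function $f$ is strictly increasing in each argument, and $f(u,0)=f(u-1,u-1)+1$ for $u\ge1$. For $i\ge1$, the \emph{level} of $Q_i(u,v)$ is $(i-1)K+f(u,v)$.

\begin{lemma}[Forced doubling]\label{lem:double}
Let $1\le i\le\tau$. The fact $Q_i(u,v)$ is derivable whenever $0\le v\le u<M$. For all $u,v\in[M]$, every program derivation of $Q_i(u,v)$ has at least $2^\lambda$ leaves and height at least $\ell\lambda$, where $\lambda$ is the level of that fact.
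\end{lemma}

\begin{proof}
The seed rule gives $Q_0(M-1,M-1)$. If $v\le u$ and $Q_i(u,v)$ is derivable, then rules~\eqref{r:join}--\eqref{r:right} with $r=u-v$ give $D_i(u,v)$. Rules~\eqref{r:start}--\eqref{r:row} now give the first assertion by lexicographic induction on $(i,u,v)$.

For the second assertion, use induction on the size of the derivation and consider its last linear rule.

Case~\eqref{r:start}. If $i=1$, then $\lambda=0$ and the assertion is trivial. Otherwise the premise also has level $\lambda$, and the induction hypothesis applies.

Case~\eqref{r:step} or~\eqref{r:row}. The premise is $D_i(u',v')$ with $f(u',v')=f(u,v)-1$. For some $r$, its derivation contains disjoint subderivations of
\[
Q_i(u',u'-r)\qquad\text{and}\qquad Q_i(r+v',v').
\]
If $r<u'-v'$, the first fact has level at least $\lambda$. If $r>u'-v'$, the second has level at least $\lambda$. In either case the induction hypothesis for that subderivation suffices. If $r=u'-v'$, both facts have level $\lambda-1$. There are then at least $2\cdot2^{\lambda-1}$ leaves. The last linear rule contributes at least $\ell$ to the height, which is therefore at least $\ell(\lambda-1)+\ell$.
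\end{proof}

\begin{proposition}[Hard instances]\label{prop:hard}
There is an absolute constant $C_0\ge1$ with the following property. For all $\beta$, $H$, and $\tau$ as above, there is a module of $\mathrm T$, $\mathrm I$, $\mathrm B$, and $4$ schemes with a distinguished index $s$ such that:
\begin{enumerate}
\item the module depends only on $\beta$, $t$, and $\tau$, and it has at most $C_0\tau\beta^2$ indices and $C_0\tau\beta^4$ schemes;
\item on the marked chain, $u\leadsto_sv$ holds for the root $u$ and the leaf $v$;
\item on that chain, every certificate for the index $s$ has a walk of length at least $2^{\tau M^2/2}$, and every Horn derivation of a fact of $R_s$ has height at least $\ell\tau M^2/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The doubling program has $O(\tau)$ predicates and rules. Compile it by Lemma~\ref{lem:compile}. Let $R$ be the relation of the index $(Q_\tau)_{\beta-1,\beta-1}$, put $J=\Id_{j=0\land x=H-1}$, and define
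\[
R_s=\Suc^*\,J\,R\,J\,(R_a\cup R_b)^*.
\]
The first assertion follows from Lemmas~\ref{lem:cells}, \ref{lem:compile}, and~\ref{lem:linear}.

The point $(0,M-1)$ has cell $(0,H-1)$ and digit $\beta-1$. Hence the only fact of $R$ that can occur between the two factors $J$ represents $Q_\tau(M-1,M-1)$. That fact is derivable by Lemma~\ref{lem:double}, which gives the second assertion. It occurs in every derivation of a fact of $R_s$, and its level is $\tau K\ge\tau M^2/2$. Lemmas~\ref{lem:double}, \ref{lem:compile}, and~\ref{lem:edges} give the third assertion.
\end{proof}

\subsection{Choice of parameters}

\begin{theorem}[Certificate lower bound]\label{thm:lower}
There are absolute constants $c>0$ and $m_0$ such that the following holds whenever $m\ge m_0$, $m\le g\le3m^3$, and $n\ge2$. There are a module with at most $m$ indices and $g$ schemes, all of type $\mathrm T$, $\mathrm I$, $\mathrm B$, or $4$, an index $s$, and a chain over $\{a,b\}$ with at most $n$ positions such that:
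\begin{enumerate}
\item the judgment $u\leadsto_sv$ holds for the root $u$ and the leaf $v$;
\item every certificate for the index $s$ has a walk of length at least $2^{c\Lambda(m,g,n)}$;
\item every Horn derivation of a fact of $R_s$ has height at least $cmn^2$.
\end{enumerate}
Moreover, one fixed module $\Amod_*$ of this type has such a chain for every $n\ge134$, with the bounds $2^{cn^2/\log n}$ and $cn^2$ in the last two assertions.
\end{theorem}

\begin{proof}
Assume first that $n\ge134$. Given $\beta$, let $H$ be the largest power of two for which $67kH\le n$, where $k$ is computed from $\beta$ and $H$. The choice $H=1$ is available because it gives $k=2$. Doubling $H$ at most doubles $k$, so maximality gives $kH>n/268$. Also $k^2\le(\sqrt{\ell+1}+1)^2\le6\ell$. Hence
\begin{equation}\label{eq:parameters}
\ell M^2\ge\frac{\beta^2n^2}{6\cdot268^2},\qquad \ell\le1+\frac{\log n}{\log\beta}.
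\end{equation}
For $\beta=2$ and $\tau=1$ we always have $t=1$, so the module of Proposition~\ref{prop:hard} does not depend on $n$. Call it $\Amod_*$. The assertions about it follow from~\eqref{eq:parameters}.

For the general statement, let $\beta$ be the largest power of two not exceeding $\max\{2,(g/m)^{1/6}\}$, and put $\tau=\lfloor m/(4C_0\beta^2)\rfloor$. Since $\beta^2=O(m^{2/3})$, a sufficiently large $m_0$ ensures $\tau\ge1$. Then $\tau\beta^2\ge m/(8C_0)$. The module of Proposition~\ref{prop:hard} has at most $m/4$ indices and at most $m\beta^2/4\le g$ schemes. By~\eqref{eq:parameters},
\[
\ell\tau M^2=\Omega(mn^2),
\]
which is the height bound. The choice of $\beta$ also gives $2g/m\le2(2\beta)^6\le\beta^{13}$, so
\[
\ell\le14\max\Bigl\{1,\ \frac{\log n}{\log(2g/m)}\Bigr\}.
\]
Therefore $\tau M^2=\Omega(\Lambda(m,g,n))$, which is the bound on walks.

For $2\le n<134$, use the chain with one $a$ edge and put $q=m-4$. Take the schemes $\mathrm B(a,a')$, $4(x_0,a,a')$, $4(x_{h+1},x_h,x_h)$ for $h\in[q]$, and $4(s,x_q,a)$. They use $m$ indices and relate the root to the leaf by $R_s$. Every derivation of a fact of $R_s$ has at least $2^q$ edge leaves and height at least $q$. Since $\Lambda\le mn^2=O(m)$, Lemma~\ref{lem:edges} completes the proof.
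\end{proof}

\section{Consequences}\label{sec:consequences}

\subsection{Proof size}

A long certificate on one tree need not force a long proof, because a proof might build another tree. For the following roots it cannot. Let $p$ be a propositional atom, and write $\Box_w=\Box_{w_1}\cdots\Box_{w_h}$ for $w=w_1\cdots w_h$. The \MMLP{} root for the program $\{\Box_sp\}$ and the query $\Box_wp$ is the sequent $\Diamond_s\overline p,\ \Box_wp$.

Without seriality, only three rules of the certificate calculus are relevant to this root~\cite[Definition~3.14]{tokuo}. Read from conclusion to premise, the box rule replaces $\Box_iA$ by a new $i$ child containing $A$. The diamond rule keeps $\Diamond_iA$ at $u$ and adds $A$ at $v$, given a certificate for $u\leadsto_iv$. A branch closes when one position contains both $p$ and $\overline p$.

\begin{corollary}[Short proofs with long certificates]\label{cor:proofs}
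For the fixed module $\Amod_*$ and every $n\ge134$, there is a word $w\in\{a,b\}^*$ with $|w|<n$ such that $\Diamond_s\overline p,\Box_wp$ has a derivation with $|w|+1$ inferences, while every derivation of it contains a walk of length at least $2^{cn^2/\log n}$. The lower bound also holds for successful symbolic and focused computations.
\end{corollary}

\begin{proof}
Let $w$ spell the chain of Theorem~\ref{thm:lower}. Applying the box rule $|w|$ times builds this chain and puts $p$ at its leaf. One diamond inference then closes the branch.

In an arbitrary derivation, each sequent contains at most one box formula, and its tree is the chain of a prefix of $w$. The literal $p$ becomes available only at the leaf of the complete chain. The only diamond formula stays at the root. Closure therefore requires a certificate for $s$ on the complete chain, and Theorem~\ref{thm:lower} applies. For a propositional root, successful symbolic and focused computations are ordinary derivations with additional annotations.
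\end{proof}

\subsection{Shared certificates}

A \emph{shared certificate} for a fact is a list that ends with that fact and in which each entry is a tree edge or follows from earlier entries by one clause. This is the Horn form of the compressed witnesses in~\cite{hellings,cms}. It can be checked in polynomial time, and it licenses the same propagation steps as an explicit certificate.

\begin{corollary}[Shared certificates and closure stages]\label{cor:shared}
In the parameter range of Theorem~\ref{thm:lower}, the worst-case number of entries in a smallest shared certificate is $\Theta(mn^2)$. The worst-case number of stages of the Horn closure is also $\Theta(mn^2)$. Both lower bounds hold on chains with two labels and with at most $m$ schemes.
\end{corollary}

\begin{proof}
There are at most $mn^2$ facts. No entry needs to be repeated, and every strict stage adds a fact. Conversely, a list with $h$ entries unfolds to a Horn derivation of height at most $h$. A fact present at stage $h$ also has such a derivation. Apply Theorem~\ref{thm:lower} with $g=m$.
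\end{proof}

Thus the count used in Tokuo's stabilization lemma~\cite[Lemma~3.6]{tokuo} is optimal up to a constant factor.

\subsection{Pushdown automata}

\begin{corollary}[Shortest accepted words]\label{cor:pda}
Let $p\ge2m_0$ and $n\ge2$. Consider pushdown automata with at most $n$ states and $p$ stack symbols that replace the top symbol by at most two symbols per move, accept by empty stack, and have a nonempty language. The largest possible length of a shortest accepted word is
\[
2^{\Theta(pn^2\log p/\log(pn))}.
\]
The lower bound holds over a one-letter input alphabet without $\eps$ moves.
\end{corollary}

\begin{proof}
We have $\min\{1,\log p/\log n\}=\Theta(\log p/\log(pn))$. For the upper bound, ignore the input letters. Every stack symbol has degree at most $p^2+p+1$, so $W=O(p\log p)$ and Theorem~\ref{thm:runs} applies.

For the lower bound, take the certificate system of the instance in Theorem~\ref{thm:lower} with $m=\lfloor p/2\rfloor$ and $g=3m^3$. Start at the root with stack $s$, and let every move read one letter. An accepting run exists. Each accepting run spells a certificate for $s$ and is at least as long as its walk.
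\end{proof}

A grammar in Chomsky normal form with $V$ variables and a nonempty language generates a word of length at most $2^V$. For every fixed $\varepsilon>0$ and $p\ge\max\{2m_0,n^\varepsilon\}$, the unary automata above therefore need $\Omega_\varepsilon(pn^2)$ variables in any equivalent grammar of that form. The family of Ganty and Guti\'errez~\cite{ganty} requires $p>2n+4$.

\begin{corollary}[Two-way automata]\label{cor:twoway}
There is a fixed two-way nondeterministic pushdown automaton over $\{a,b\}$ that, for every $n\ge134$, accepts some word of length less than $n$ only by computations of length $2^{\Omega(n^2/\log n)}$. Every fixed two-way nondeterministic pushdown automaton accepts each word of its language of length at most $n$, where $n\ge2$, by some computation of length $2^{O(n^2/\log n)}$.
\end{corollary}

\begin{proof}
Let the input head represent a position in the chain of the input word, and simulate the certificate system of $\Amod_*$ from the root with stack $s$. Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, normalize the automaton so that it writes at most two symbols per move and empties its stack exactly when it accepts. Fixing the input then gives a pushdown system with $O(n)$ states and a fixed stack alphabet. Apply Theorem~\ref{thm:runs}.
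\end{proof}

\section{Conclusion}

For $m\ge m_0$, $m\le g\le3m^3$, and $n\ge2$, a smallest explicit propagation certificate has worst-case size $2^{\Theta(\Lambda(m,g,n))}$, and chains with two bracket labels attain this bound. No choice of certificate search procedure, and no focusing discipline, can make the explicit proof objects of \MMLP{} polynomial in the size of their underlying derivations. Sharing subderivations reduces the cost of a step to $O(mn^2)$ facts, and that order is also optimal.

We have not optimized the constants, and $m_0$ is large. The lower bound does not address modules with very few indices or trees with a single bracket label.

\begin{thebibliography}{9}

\bibitem{tokuo}
K. Tokuo,
``Multimodal Logic Programming with Full Formulas,''
arXiv:2608.14297, 2026.

\bibitem{tiu}
A. Tiu, E. Ianovski, and R. Gor\'e,
``Grammar Logics in Nested Sequent Calculus: Proof Theory and Decision Procedures,''
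in \emph{Advances in Modal Logic 9}, pp. 516--537, College Publications, 2012.

\bibitem{bcn}
L. Boasson, B. Courcelle, and M. Nivat,
``The Rational Index: A Complexity Measure for Languages,''
\emph{SIAM Journal on Computing}, 10(2), 284--296, 1981.

\bibitem{pierre}
L. Pierre,
``Rational Indexes of Generators of the Cone of Context-Free Languages,''
\emph{Theoretical Computer Science}, 95(2), 279--305, 1992.

\bibitem{hellings}
J. Hellings,
``Querying for Paths in Graphs using Context-Free Path Queries,''
arXiv:1502.02242, 2015.

\bibitem{ganty}
P. Ganty and E. Guti\'errez,
``Parikh Image of Pushdown Automata,''
arXiv:1706.08315, 2017.

\bibitem{cms}
D. Chistikov, R. Majumdar, and P. Schepper,
``Subcubic Certificates for CFL Reachability,''
arXiv:2102.13095, 2021.

\bibitem{onecounter}
D. Chistikov, W. Czerwi\'nski, P. Hofman, M. Pilipczuk, and M. Wehar,
``Shortest Paths in One-Counter Systems,''
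\emph{Logical Methods in Computer Science}, 15(1), 2019, arXiv:1510.05460.

\bibitem{buchi}
J. R. B\"uchi,
``Weak Second-Order Arithmetic and Finite Automata,''
\emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik}, 6, 66--92, 1960.

\end{thebibliography}
\end{document}
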